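\documentclass[11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,fullpage,parskip,hyperref}

\newcommand{\cJ}{\mathcal{J}}
\newcommand{\sP}{\mathscr{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\dif}{\,\mathrm{d}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diam}{diam}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title{A short proof of Graber's theorem on potential mean field games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Graber showed that, in a first order potential mean field game, every curve in the support of a minimizer of the potential is a best response. Here the Lagrangian is autonomous, continuously differentiable, and convex with quadratic growth in the velocity; the couplings are continuous, with potentials bounded below; and the initial distribution has finite second moment. We give a short, self-contained proof of this theorem. A single construction, in which a deviating player follows a better trajectory with a small delay, covers Euclidean space, the torus, and state constraints. The boundary of the domain need only be locally a continuous graph, rather than of class $C^2$.
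\end{abstract}

\maketitle

\section{Introduction}

Mean field games, which go back to Lasry and Lions \cite{LL} and to Huang, Malham\'e, and Caines \cite{HMC}, describe the strategic interaction of a continuum of small players. Such a game is called \emph{potential} when the cost of each player is the first variation of one functional of the whole population. One then expects to find equilibria by minimizing that functional. This article is about how little is needed to justify that expectation in the first order case.

We begin by describing the game in Lagrangian form; cf.~\cite{BCS,CC}. A strategy is a curve $\gamma:[0,T]\to\Omega$. The population is a probability measure $\eta$ on the space $\Gamma$ of such curves, and $m^\eta(t)$ is the distribution of positions at time $t$, with $m^\eta(0)=m_0$ prescribed. A player who follows $\gamma$ pays
\begin{equation}\label{J}
J(\eta,\gamma)=A(\gamma)+\int_0^T f\big(m^\eta(t),\gamma(t)\big)\dif t+g\big(m^\eta(T),\gamma(T)\big),
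\end{equation}
where $A(\gamma):=\int_0^T L(\gamma(t),\dot\gamma(t))\dif t$ is the \emph{action}. When $f$ and $g$ are linear derivatives of $F$ and $G$, the potential is
\begin{equation}\label{potential}
\cJ(\eta)=\int_\Gamma A\dif\eta+\int_0^T F\big(m^\eta(t)\big)\dif t+G\big(m^\eta(T)\big).
\end{equation}

Suppose that $L$ is $C^1$, and convex with quadratic growth in the velocity, that $f$ and $g$ are continuous, that $F$ and $G$ are bounded below, and that $m_0$ has finite second moment. Graber \cite[Theorem 2.4]{G} showed that if $\Omega$ is $\R^d$, $\T^d$, or a compact $C^2$ domain, then any minimizer $\eta$ of $\cJ$ is a Nash equilibrium in a strong sense: \emph{every} curve in $\supp\eta$ minimizes $J(\eta,\cdot)$ among curves with the same starting point. Our purpose is to give a simpler proof of this result. With no extra work, the proof covers all closed domains with continuous boundary.

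\subsection{Connection to earlier proofs}

The model argument comes from games with finitely many strategies, as in Sandholm \cite{S}. If a strategy in use is not optimal, then moving a few of its users to a better one lowers the potential. For curves there is an obstacle. A curve $\gamma^*\in\supp\eta$ may carry no mass, so its neighbors must move too, and they cannot adopt a better curve $\tilde\gamma$ because they start from other points.

In \cite{G}, all players in a ball around $\gamma^*$ are sent to translates of $\tilde\gamma$. The change in $\cJ$ is divided by the mass of the ball, and the radius tends to zero. Under state constraints the translates must be projected back onto $\Omega$, and one has to show that the action of the projected curves converges. This uses second derivatives of the oriented distance function, a chain rule of Cannarsa and Capuani \cite{CC}, and a splitting of $[0,T]$ according to speed and distance from the boundary, with two further limits.

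Another approach is to differentiate the potential along convex combinations, as in Briani and Cardaliaguet \cite[Proposition 3.1]{BC} and Liu and Pfeiffer \cite{LP}. On its own this gives optimality only on average or almost everywhere. For a Cucker--Smale interaction, Santambrogio and Shim \cite{SS} obtain optimality of almost every curve and then reach the whole support by a separate limiting argument. Mazanti, Pfeiffer, and Sadeghi Arjmand \cite[Theorems 3.23 and 3.27]{MPS} carry out both stages for abstract games with pairwise interactions, in a framework that uses compact sublevel sets and measurable selection. H\"ofer and Soner \cite[Theorem 3.6]{HS} mix controls by a coin flip and obtain optimality in expectation for general stochastic dynamics, under a quadratic growth condition on the couplings.

\subsection{Delaying the better curve}

Our main simplification is to shift $\tilde\gamma$ in time rather than in space. A player who starts near $\tilde\gamma(0)$ walks to that point along three short segments and then follows $\tilde\gamma$ itself, slightly late. After the walk the state constraint holds automatically. Moreover, since $L$ does not depend on time, the action accumulated after the walk is exactly that of an initial piece of $\tilde\gamma$. The analysis of projected curves is thereby replaced by the one-line estimate \eqref{delay action}, and the constrained case needs no separate treatment.

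We then fix one ball around $\gamma^*$, on which every player gains by this deviation, and let a small fraction of those players deviate. No averages over shrinking balls appear. Nor do we need a selection theorem, the existence of best responses, or an intermediate almost-everywhere statement.

The individual ingredients are known, and the contribution is the short proof obtained by combining them. Replacing the curves of a ball by competitors that depend only on the starting point, and using lower semicontinuity at its center, are ideas of \cite{G}. Moving a fraction of the players is the convex perturbation recalled above. Prefixing a short path to a trajectory is a familiar device in optimal control; in mean field games, Gianatti, Mierez, and Silva \'Alvarez \cite{GMS} use short connections to change the initial point in nonsmooth domains. Finally, Lemma \ref{lem:lsc} is a case of Tonelli's classical theorem, whose usual proof we include.

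Section \ref{sec:main} contains the assumptions and the complete proof. In Section \ref{sec:remarks} we comment on atoms and show by examples that the hypotheses on the geometry of $\Omega$ and the convexity of $L$ cannot simply be dropped.

\section{Minimizers are equilibria}\label{sec:main}

\subsection{Preliminaries}

Let $\Omega$ be the torus $\T^d$ or a closed subset of $\R^d$. On the torus, $|x-y|$ denotes the distance, and local computations are made after lifting to $\R^d$. We write $\sP_2(\Omega)$ for the Borel probability measures with finite second moment, equipped with the Wasserstein distance $W_2$, and $\sharp$ for the push-forward.

A function $f$ is a \emph{linear derivative} of $F:\sP_2(\Omega)\to\R$ if
\[
\lim_{h\downarrow0}\frac{F\big(\mu+h(\tilde\mu-\mu)\big)-F(\mu)}{h}=\int_\Omega f(\mu,z)\dif(\tilde\mu-\mu)(z)
\qquad\text{for all }\mu,\tilde\mu\in\sP_2(\Omega).
\]
Let $\mu_\lambda=(1-\lambda)\mu_0+\lambda\mu_1$ be a segment in $\sP_2(\Omega)$. Applying the definition at $\mu_\lambda$, once toward $\mu_1$ and once toward $\mu_0$, gives
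\begin{equation}\label{segment derivative}
\frac{\mathrm d}{\mathrm d\lambda}F(\mu_\lambda)=\int_\Omega f(\mu_\lambda,z)\dif(\mu_1-\mu_0)(z),\qquad 0\le\lambda\le1,
\end{equation}
with one-sided derivatives at the endpoints.

Let $\Gamma$ be the space of absolutely continuous curves $\gamma:[0,T]\to\Omega$ with $\dot\gamma\in L^2$, equipped with the uniform distance. A curve belongs to the \emph{support} of a measure on $\Gamma$ if every ball around it has positive measure. Put $e_t(\gamma)=\gamma(t)$ and $m^\eta(t)=e_t\sharp\eta$. We fix $m_0\in\sP_2(\Omega)$ and let $\sP_{m_0}(\Gamma)$ be the set of Borel probability measures $\eta$ on $\Gamma$ with $m^\eta(0)=m_0$. As in \cite[Section 2.2]{G}, the moment condition on $m_0$ is there so that \eqref{J} is defined.

\subsection{Assumptions}

\begin{assumption}\label{as:domain}
$\Omega$ is $\R^d$, $\T^d$, or a closed subset of $\R^d$ with continuous boundary. The last condition means that near each boundary point, in suitable orthonormal coordinates, $\Omega$ coincides with the epigraph $\{z_d\ge\varphi(z_1,\dots,z_{d-1})\}$ of a continuous function $\varphi$.
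\end{assumption}

\begin{assumption}\label{as:L}
$L(z,v)$ is convex and differentiable in $v$, both $L$ and $D_vL$ are continuous on $\Omega\times\R^d$, and for some $C>0$
\begin{equation}\label{growth}
C^{-1}|v|^2-C\le L(z,v)\le C|v|^2+C\qquad\text{for all }(z,v)\in\Omega\times\R^d.
\end{equation}
\end{assumption}

\begin{assumption}\label{as:fg}
$F,G:\sP_2(\Omega)\to\R$ are bounded below and have linear derivatives $f,g$ that are continuous on $\sP_2(\Omega)\times\Omega$.
\end{assumption}

These conditions are implied by those of \cite{G}. All we use from Assumption \ref{as:domain} is the segment property, familiar from the theory of Sobolev spaces \cite{AF}: for each $x\in\Omega$ there are a unit vector $\nu$ and $\rho\in(0,1/2)$ such that
\begin{equation}\label{segment property}
y+s\nu\in\operatorname{int}\Omega\qquad\text{whenever } y\in\Omega,\quad |y-x|<\rho,\quad 0<s<\rho.
\end{equation}
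At an interior point any $\nu$ will do, and at a boundary point we take the direction of increasing $z_d$.

\begin{lemma}[Tonelli; cf.~{\cite[Section 8.2]{E}}]\label{lem:lsc}
Under Assumption \ref{as:L}, the action $A$ is lower semicontinuous on $\Gamma$.
\end{lemma}

\begin{proof}
Let $\gamma_n\to\gamma$ in $\Gamma$. Passing to a subsequence, we may assume that $A(\gamma_n)$ converges to its lower limit and that this limit is finite. By \eqref{growth}, $\dot\gamma_n$ is bounded in $L^2$, so $\dot\gamma_n\rightharpoonup\dot\gamma$ weakly in $L^2$. Convexity gives
\[
A(\gamma_n)\ge\int_0^T L(\gamma_n,\dot\gamma)\dif t+\int_0^T D_vL(\gamma_n,\dot\gamma)\cdot(\dot\gamma_n-\dot\gamma)\dif t.
\]
Taking $|w|=1+|v|$ in $D_vL(z,v)\cdot w\le L(z,v+w)-L(z,v)$ shows that $|D_vL(z,v)|\le6C(1+|v|)$. By dominated convergence, the first integral tends to $A(\gamma)$ and $D_vL(\gamma_n,\dot\gamma)$ converges strongly in $L^2$. Hence the second integral tends to zero.
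\end{proof}

Let $\sP^*_{m_0}(\Gamma)$ consist of those $\eta\in\sP_{m_0}(\Gamma)$ with $\int A\dif\eta<\infty$. Off this set we put $\cJ=+\infty$, in accordance with the lower bounds on $F$ and $G$. A population that stays at rest has finite potential. Therefore any minimizer belongs to $\sP^*_{m_0}(\Gamma)$, and all three terms in \eqref{potential} are finite there.

For $\eta\in\sP^*_{m_0}(\Gamma)$, the Cauchy--Schwarz inequality and \eqref{growth} give
\begin{equation}\label{flow}
W_2\big(m^\eta(s),m^\eta(t)\big)^2\le\int_\Gamma|\gamma(s)-\gamma(t)|^2\dif\eta(\gamma)\le C|s-t|\Big(\int_\Gamma A\dif\eta+CT\Big).
\end{equation}
Thus $m^\eta$ stays in $\sP_2(\Omega)$ (take $s=0$) and is continuous in time. Consequently $(t,z)\mapsto f(m^\eta(t),z)$ is continuous, and so
\begin{equation}\label{continuous part}
J(\eta,\cdot)-A\quad\text{is finite and continuous on }\Gamma.
\end{equation}

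\subsection{The main result}

\begin{theorem}\label{thm:main}
Let Assumptions \ref{as:domain}--\ref{as:fg} hold, let $m_0\in\sP_2(\Omega)$, and let $\eta$ minimize $\cJ$ over $\sP_{m_0}(\Gamma)$. Then $\eta$ is a Nash equilibrium: for every $\gamma^*\in\supp\eta$,
\[
J(\eta,\gamma^*)\le J(\eta,\tilde\gamma)\qquad\text{for all }\tilde\gamma\in\Gamma\text{ with }\tilde\gamma(0)=\gamma^*(0).
\]
\end{theorem}

\begin{proof}
Suppose instead that $J(\eta,\tilde\gamma)<c<J(\eta,\gamma^*)$, where $c\in\R$, $\gamma^*\in\supp\eta$, and $\tilde\gamma(0)=\gamma^*(0)=:x$.

\emph{Step 1. Every player starting near $x$ can pay less than $c$.}
Take $\nu$ and $\rho$ from \eqref{segment property}, and let $0<\delta<\min\{\rho,T/3\}$. Choose $r\in(0,\delta)$ so that $\Omega$ contains the ball of radius $r$ around the interior point $x+\delta\nu$. For $y\in\Omega$ with $|y-x|<r$, let $\sigma_y$ be the curve that runs through the segments
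\[
y\ \longrightarrow\ y+\delta\nu\ \longrightarrow\ x+\delta\nu\ \longrightarrow\ x,
\]
each at constant speed in time $\delta$, and continues as
\[
\sigma_y(t)=\tilde\gamma(t-3\delta),\qquad 3\delta\le t\le T.
\]
The first and third segments lie in $\Omega$ by \eqref{segment property}, and the second by the choice of $r$. Hence $\sigma_y\in\Gamma$, and $\sigma_y$ depends continuously on $y$.

On $[0,3\delta]$ the speed is at most $1$, so $L\le 2C$ there. Since also $L\ge-C$ everywhere,
\begin{equation}\label{delay action}
A(\sigma_y)\le6C\delta+\int_0^{T-3\delta}L(\tilde\gamma,\dot{\tilde\gamma})\dif t\le A(\tilde\gamma)+9C\delta.
\end{equation}
Moreover $\sup_t|\sigma_y(t)-\tilde\gamma(t)|\le3\delta+\omega(3\delta)$, where $\omega$ is the modulus of continuity of $\tilde\gamma$. By \eqref{continuous part}, we can therefore fix $\delta$, and with it $r$, so that $J(\eta,\sigma_y)<c$ for all these $y$.

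\emph{Step 2. Every player near $\gamma^*$ pays more than $c$.}
By Lemma \ref{lem:lsc} and \eqref{continuous part}, we have $J(\eta,\cdot)>c$ on some open ball $B\subset\Gamma$ with center $\gamma^*$ and radius at most $r$. Since $\gamma^*\in\supp\eta$, we have $\eta(B)>0$.

\emph{Step 3. Moving a small fraction of these players lowers the potential.}
Put $S\gamma=\sigma_{\gamma(0)}$ for $\gamma\in B$ and $S\gamma=\gamma$ otherwise. This Borel map preserves starting points. By \eqref{delay action}, the measures
\[
\eta_\lambda=(1-\lambda)\eta+\lambda\,S\sharp\eta,\qquad0\le\lambda\le1,
\]
belong to $\sP^*_{m_0}(\Gamma)$, with $\int A\dif\eta_\lambda$ bounded in $\lambda$. All the curves $\gamma$ and $S\gamma$ with $\gamma\in B$ stay in one compact set $K\subset\Omega$.

Write $\mu_\lambda(t)=m^{\eta_\lambda}(t)$. By \eqref{flow}, this is continuous in $t$ uniformly in $\lambda$. Changing $\lambda$ to $\lambda'$ moves a mass of at most $|\lambda-\lambda'|$ within $K$, so $W_2(\mu_\lambda(t),\mu_{\lambda'}(t))^2\le|\lambda-\lambda'|(\diam K)^2$. Hence $f(\mu_\lambda(t),z)$ is continuous in $(\lambda,t,z)$ on the compact set $[0,1]\times[0,T]\times K$. By \eqref{segment derivative},
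\[
\frac{\partial}{\partial\lambda}F\big(\mu_\lambda(t)\big)=\int_B\Big(f\big(\mu_\lambda(t),(S\gamma)(t)\big)-f\big(\mu_\lambda(t),\gamma(t)\big)\Big)\dif\eta(\gamma).
\]
The right-hand side is continuous in $(\lambda,t)$, so we may differentiate $\int_0^TF(\mu_\lambda(t))\dif t$ under the integral sign. The same formula holds for $G$ and $g$ at $t=T$, and $\int A\dif\eta_\lambda$ is affine in $\lambda$ with slope $\int_B(A(S\gamma)-A(\gamma))\dif\eta(\gamma)$. Adding the three terms and using Fubini's theorem, we get
\[
\frac{\mathrm d}{\mathrm d\lambda}\Big|_{\lambda=0^+}\cJ(\eta_\lambda)=\int_B\big(J(\eta,S\gamma)-J(\eta,\gamma)\big)\dif\eta(\gamma).
\]
This is strictly negative by Steps 1 and 2, which contradicts the minimality of $\eta$.
\end{proof}

\section{Remarks on the proof and its hypotheses}\label{sec:remarks}

\begin{remark}[Atoms]
The fraction $\lambda$ also takes care of a case that needs an adjustment in the original argument. There the whole ball is moved, and the perturbed flow is said to converge to $m^\eta$ as the radius shrinks \cite[(2.19)]{G}. This can fail when $\eta(\{\gamma^*\})>0$. For instance, if $\eta$ is the Dirac mass at $\gamma^*$, the perturbed measure is the Dirac mass at $\tilde\gamma$ for every radius. In Step 3 the perturbation is small because $\lambda$ is small, whether or not $\eta$ has atoms.
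\end{remark}

\begin{remark}[The domain]
Assumption \ref{as:domain} enters only in Step 1, and the theorem is false for arbitrary closed sets. Take $T=1$, $\Omega=[-1,0]\cup\{1/n:n\ge1\}$, and $m_0=\sum_{n\ge1}2^{-n}\delta_{1/n}$. Let $L=v^2/2$, $F=f=0$, $G(m)=\int z\dif m(z)$, and $g(m,z)=z$. No player can move, so $\sP_{m_0}(\Gamma)$ has a single element, which is a minimizer. Its support contains the constant curve $0$, whose cost is $0$. However, the curve $t\mapsto-t$ has cost $-1/2$.
\end{remark}

\begin{remark}[Convexity]
Convexity of $L$ enters only through Lemma \ref{lem:lsc}, and it cannot be dropped either. Take $\Omega=\R$, $m_0=\delta_0$, $F=G=f=g=0$, and $L=(v^2-1)^2/(1+v^2)$. This $L$ is smooth and nonnegative, and $v^2-3\le L\le v^2+1$. The sawtooth curves $\gamma_n(t)=\operatorname{dist}(t,n^{-1}\mathbb Z)$ have zero action, so $\eta=\sum_{n\ge1}2^{-n}\delta_{\gamma_n}$ minimizes $\cJ$. Their uniform limit, the constant curve $0$, lies in $\supp\eta$ and has cost $T>0$.
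\end{remark}

\section{Conclusion}

Under Assumptions \ref{as:domain}--\ref{as:fg}, the passage from minimizers to equilibria takes only two more steps than it does for finitely many strategies. Lower semicontinuity shows that the neighbors of an expensive curve are expensive, and a short delay makes a cheap curve available to all of them. The delay relies on $L$ being autonomous and on the players controlling their velocity directly. We have not considered more restrictive dynamics, such as control of the acceleration, where joining nearby states at small cost is a separate problem.

\begin{thebibliography}{99}

\bibitem{AF}
R.~A. Adams and J.~J.~F. Fournier, \emph{Sobolev Spaces}, 2nd ed., Academic Press, 2003.

\bibitem{BCS}
J.-D. Benamou, G.~Carlier, and F.~Santambrogio, \emph{Variational mean field games}, in Active Particles, Vol.~1, Birkh\"auser, 2017, pp.~141--171.

\bibitem{BC}
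A.~Briani and P.~Cardaliaguet, \emph{Stable solutions in potential mean field game systems}, NoDEA Nonlinear Differential Equations Appl., 25 (2018), Art.~1.

\bibitem{CC}
P.~Cannarsa and R.~Capuani, \emph{Existence and uniqueness for mean field games with state constraints}, in PDE Models for Multi-Agent Phenomena, Springer, 2018, pp.~49--71.

\bibitem{E}
L.~C. Evans, \emph{Partial Differential Equations}, 2nd ed., American Mathematical Society, 2010.

\bibitem{GMS}
J.~Gianatti, F.~Mierez, and F.~J. Silva \'Alvarez, \emph{Approximation of deterministic mean field games with state constraints}, arXiv:2612.37710, 2026.

\bibitem{G}
P.~J. Graber, \emph{Remarks on potential mean field games}, arXiv:2405.15921, 2024. Numbering refers to the version of December 2024.

\bibitem{HS}
F.~H\"ofer and H.~M. Soner, \emph{Optimal control and potential games in the mean field}, arXiv:2408.00733, 2024.

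\bibitem{HMC}
M.~Huang, R.~P. Malham\'e, and P.~E. Caines, \emph{Large population stochastic dynamic games: closed-loop McKean--Vlasov systems and the Nash certainty equivalence principle}, Commun. Inf. Syst., 6 (2006), pp.~221--252.

\bibitem{LL}
J.-M. Lasry and P.-L. Lions, \emph{Mean field games}, Jpn. J. Math., 2 (2007), pp.~229--260.

\bibitem{LP}
K.~Liu and L.~Pfeiffer, \emph{Mean field optimization problems: stability results and Lagrangian discretization}, arXiv:2310.20037, 2023.

\bibitem{MPS}
G.~Mazanti, L.~Pfeiffer, and S.~Sadeghi Arjmand, \emph{A variational mean field game of controls with free final time and pairwise interactions}, arXiv:2602.17447, 2026.

\bibitem{S}
W.~H. Sandholm, \emph{Potential games with continuous player sets}, J. Econom. Theory, 97 (2001), pp.~81--108.

\bibitem{SS}
F.~Santambrogio and W.~Shim, \emph{A Cucker--Smale inspired deterministic mean field game with velocity interactions}, arXiv:2009.07519, 2020.

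\end{thebibliography}

\end{document}
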